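# On the Assignment of a Prescribed Energy to Underactuated Mechanical Systems by IDA-PBC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when interconnection and damping assignment passivity-based control (IDA-PBC) can give a mechanical system an energy chosen in advance, locally and up to a change of configuration coordinates. Let the system have $m$ actuators and $r$ degrees of underactuation. Suppose that the prescribed energy is analytic, has a non-degenerate minimum, and has no natural frequency of multiplicity greater than $m$. It is shown that this energy can be assigned to a generic analytic system if and only if $m\ge r(r+1)(r+2)/6$, which is the number of Chang's reduced kinetic matching equations. For $r=1$ it can be assigned to every analytic system with controllable linearization. Analytic systems, generic or not, that accept all such energies exist if and only if $m\ge r(r+1)/2$. For smooth linearly controllable systems with $r=1$, the potentials with a non-degenerate minimum that can be assigned in the original coordinates are characterized by one inequality on their Hessian.

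## 1. Introduction

A fully actuated mechanical system can be given any energy by feedback. For an underactuated system, the designer usually accepts whichever energy comes out of the matching partial differential equations (PDEs). We reverse the order and fix in advance the energy

$$\mathcal E(z,\dot z)=\tfrac12\dot z^Th(z)\dot z+U(z)\tag{1}$$

of a stable mechanical system with the same number of degrees of freedom. Are there an IDA-PBC law and configuration coordinates $z$ in which the closed-loop energy is exactly $\mathcal E$?

For a harmonic oscillator, $h=I$ and $U=\frac12z^T\Omega z$. A positive answer then puts the closed loop in the form

$$\ddot z+\Omega z=c(z)(\dot z,\dot z)-B(z)K_{\rm d}B(z)^T\dot z,\qquad \dot z\cdot c(z)(\dot z,\dot z)=0.\tag{2}$$

Apart from the damping, all the nonlinearity has been moved into a force that does no work.

Two examples show what can happen. Consider first

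$$\ddot x=-y,\qquad \ddot y=-x+u,\tag{3}$$

and let (1) be any energy on a surface with two distinct natural frequencies. Let $x(z)$ be the signed $h$-distance from a curve through the equilibrium whose normal there is not a normal mode, and put $y=h(\nabla U,\nabla x)$. Then $z\mapsto(x,y)$ is a change of coordinates that solves the matching conditions of Section 2.2. Thus (3) can take on the energy of, say, a hanging double pendulum. In contrast, two uncoupled copies of (3) accept almost no energy with four degrees of freedom (Theorem 3).

We recall the earlier work. Total energy shaping was developed in [2, 3, 4]. Chang [1, 5] eliminated the gyroscopic force from the kinetic matching conditions. For $r$ degrees of underactuation this leaves

$$N_r=\frac{r(r+1)(r+2)}6$$

kinetic PDEs. He also proved that a stabilizing solution exists when $r=1$ and the linearization is controllable. The case $r=1$ is treated without gyroscopic forces in [6] and integrated by quadratures in [7]. Sufficient conditions for $r=2$ are given in [8], and changes of momentum coordinates are used to simplify the PDEs in [9]. These results provide some shaped energy. To our knowledge, the question of whether every energy can be prescribed has not been considered.

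This paper answers it. First, with at least $N_r$ actuators, an analytic system satisfying an explicit generic condition accepts every analytic energy that passes a necessary test on its frequencies. For $r=1$ the condition is linear controllability, which strengthens the controllable case of [1, Theorem 2] for analytic systems. Second, with fewer than $N_r$ actuators, a given analytic energy cannot be assigned to a system with generic inertia, potential and actuation. Third, we find the least number of actuators with which any analytic system accepts all such energies. Lastly, for $r=1$ we prescribe the potential alone, without changing coordinates. All results are local.

The problem resembles local isometric embedding, with $N_r$ in the role of the Janet–Cartan dimension, and our methods come from that subject. Trading derivatives for algebraic terms in the linearized equation is Nash's idea [11]. Jet counting is standard there [10]. The Newton iteration follows Moser [12], and the weighted norm used in it is from Walter [13].

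## 2. Main Results

We collect three lemmas, write the matching conditions as equations for a change of coordinates, and determine when these equations are solvable. An example closes the section.

### 2.1 Notation

All objects are germs at the origin, and are smooth unless called analytic. A *system* is

$$\dot q=\partial_pH,\qquad \dot p=-\partial_qH+G(q)u,\qquad H=\tfrac12p^TM^{-1}(q)p+V(q),$$

where $q\in\mathbb R^n$, $M\succ0$, $dV(0)=0$ and $\operatorname{rank}G=m$ with $1\le m<n$. Put $r=n-m$, and let the vector fields $X_1,\dots,X_r$ span the annihilator $G^\perp$ of the columns of $G$. For constant $\lambda\in\mathbb R^r$ define

$$X=\sum\lambda_iX_i,\qquad \theta=MX,\qquad \beta=\mathcal L_XM,\qquad f=XV,\qquad \omega=d\theta-\beta,$$

where $\mathcal L$ is the Lie derivative. These objects are linear in $\lambda$, which we usually suppress. The unactuated equations of motion are $\frac d{dt}\theta(\dot q)=\frac12\beta(\dot q,\dot q)-f$.

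We write $P_k$ and $H_k$ for the homogeneous polynomials of degree $k$ in $\lambda\in\mathbb R^r$ and in $z\in\mathbb R^n$, respectively. Thus $\dim P_3=N_r$. The componentwise derivative along a vector $v$ is $\partial_v$, and $z'=(z_1,\dots,z_r)$.

An *energy* is a function (1) in which $h\succ0$ and $U$ has a non-degenerate minimum at $0$. We normalize $h(0)=I$ and put $\Omega=D^2U(0)$ and $E=h^{-1}dU$. The energy is *admissible* if no eigenvalue of $\Omega$ has multiplicity greater than $m$.

A property holds for a *generic* system if, for some $k$, it holds whenever the $k$-jet of $(M,V,X_1,\dots,X_r)$ at $0$ avoids a closed set of measure zero in the space of $k$-jets of systems. Generic energies are defined in the same way.

**Lemma 1.** *If $m\ge r$ and $\mathcal E$ is admissible, there are orthonormal vectors $e_1,\dots,e_r$ such that the $2r$ vectors $e_i,\Omega e_i$ are independent.*

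*Proof.* Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\Omega$, ordered by eigenvalue. The pairs $\{v_i,v_{i+m}\}$, $i\le r$, are disjoint, and the two eigenvalues in each pair differ. Take $e_i=(v_i+v_{i+m})/\sqrt2$. ∎

**Lemma 2.** *Let $\mathcal D=\sum_{i\le r}\lambda_i\,\partial/\partial z_i$. For $k\le3$, the maps $\mathcal D:H_k\otimes P_2\to H_{k-1}\otimes P_3$ and $\mathcal D^2:H_k\otimes P_1\to H_{k-2}\otimes P_3$ are onto.*

*Proof.* Treat $z_{r+1},\dots,z_n$ as parameters. The operators $\mathcal D$ and $\sum z_i\,\partial/\partial\lambda_i$ generate an action of $\mathfrak{sl}_2$ on the polynomials in $(z',\lambda)$ of each total degree, with weight $\deg_\lambda-\deg_{z'}$. In a finite-dimensional representation, $\mathcal D^j$ maps the space of weight $w$ onto that of weight $w+2j$ whenever $w\ge-j$. This holds in both cases, because $\deg_{z'}\le3$. ∎

For the third lemma, let $g=(g^1,\dots,g^p)$ be the components, in a fixed analytic frame, of a list of tensor fields. A *relation* is a finite set of equations $\Phi(z,j^2g)=0$, analytic in $z$ and polynomial in the jet. It comes with *orders* $t_i\in\{0,1,2\}$ such that no derivative of $g^i$ of order above $t_i$ occurs. Its *rank* at a jet is the largest rank, over covectors $\xi\ne0$, of the symbol

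$$\dot g\longmapsto\sum_i\sum_{|\alpha|=t_i}\frac{\partial\Phi}{\partial(\partial^\alpha g^i)}\,\xi^\alpha\dot g^i .$$

**Lemma 3.** *Fix finitely many relations, possibly depending polynomially on finitely many constant parameters. Call $g$ overdetermined if there are points arbitrarily close to $0$ near each of which $g$ solves one of the relations with rank greater than $n$. Then the $k$-jets at $0$ of all push-forwards $\Psi_*g$, with $g$ overdetermined and $\Psi$ a diffeomorphism fixing $0$, lie in a closed subanalytic set whose codimension tends to infinity with $k$.*

*Proof.* Let $J^k$ be the space of Taylor coefficients of $g$ up to order $k$, and restrict $z$ to a small compact cube. Let $\mathcal S_k$ be the set of triples (point, parameter, element of $J^k$) at which one of the relations has rank greater than $n$ and vanishes together with its total derivatives of order at most $k-2$.

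At such a triple choose linear coordinates with $\xi=dz_1$. Select $n+1$ equations and $n+1$ components that give an invertible submatrix of the symbol. Order multi-indices by $|\alpha|$ and then by $\alpha_1$. The Jacobian of the selected functions $\partial^\alpha\Phi$ with respect to the selected variables $\partial^\alpha\partial_1^{t_i}g^i$, for $|\alpha|\le k-2$, is block triangular with that submatrix on the diagonal. Hence

$$\dim\mathcal S_k\le\dim J^k-(n+1)\binom{n+k-2}{n}+O(1).$$

The $k$-jet of $\Psi_*g$ at $\Psi(z)$ is analytic in $z$ and rational in $j^k_zg$ and $j_z^{k+1}\Psi$. The jets obtained in this way from $\mathcal S_k$ form a globally subanalytic set of dimension at most $\dim\mathcal S_k+n\binom{n+k+1}n$. Its closure has the same dimension [14], and contains $j_0^k(\Psi_*g)$ by continuity. Both binomial coefficients are asymptotic to $k^n/n!$, so the codimension tends to infinity. ∎

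The conditions $dV(0)=0$ and $dU(0)=0$ have codimension $n$. Lemma 3 therefore yields generic statements about systems and about energies.

### 2.2 Matching Conditions for a Prescribed Energy

We use the following result of [1]. Let $\widehat H=\frac12p^T\widehat M^{-1}p+\widehat V$, where $\widehat M\succ0$ and $\widehat V$ has a non-degenerate minimum at $0$, and let $K_{\rm d}\succ0$. Consider the closed loop

$$\dot q=M^{-1}p,\qquad\dot p=-\widehat MM^{-1}\partial_q\widehat H+C(\widehat M^{-1}p,\widehat M^{-1}p,\cdot)-GK_{\rm d}G^T\widehat M^{-1}p .$$

It is produced by feedback, for some tensor $C$ with $C(v,v,v)\equiv0$, if and only if

$$(\partial_Y\widehat M)(X,X)=(\partial_XM)(Y,Y),\qquad Y\widehat V=XV\tag{4}$$

for all $\lambda$, where $Y=M^{-1}\widehat MX$. The tensor $C$ and the feedback are then given by explicit formulas. The closed loop is locally exponentially stable if the linearization of the system is controllable.

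We call $\mathcal E$ *assignable* if there is a diffeomorphism $q=\Psi(z)$ with $\Psi(0)=0$ such that the function $\widehat H$ defined by $\widehat H(q,M\dot q)=\mathcal E(z,\dot z)$ satisfies (4). In other words, $h=\Psi^*(M\widehat M^{-1}M)$ and $U=\Psi^*\widehat V$.

Add $2\widehat M(X,\partial_YX)=2M(Y,\partial_YX)$ to the first equation in (4). It takes the coordinate-free form $Y(\widehat M(X,X))=\beta(Y,Y)$. Now pull $\theta,\beta,f,\omega$ back by $\Psi$, keeping their names. Then

$$Y=h^{-1}\theta,\qquad a:=\widehat M(X,X)=h^{-1}(\theta,\theta),$$

and (4) becomes $\mathcal F(\Psi)=0$, where $\mathcal F=(\mathcal K,\mathcal P)$ is given by

$$\mathcal K=Ya-\beta(Y,Y)\in P_3,\qquad\mathcal P=\theta(E)-f\in P_1.\tag{5}$$

These are $N_r+r$ equations of order at most two for the $m+r$ components of $\Psi$.

To linearize them, set $Z=h^{-1}(da-2\beta(Y,\cdot))$ and

$$\Gamma(v)=d\theta(v,Z)+2\beta(v,\partial_YY)+2(\partial_Y\beta)(v,Y)-(\partial_v\beta)(Y,Y).$$

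**Lemma 4.** *For a vector field $\zeta$, define functions $s$ and $t$ with values in $P_1$ and $P_2$ by*

$$\theta(\zeta)=s,\qquad 2Ys+2\omega(\zeta,Y)=t.\tag{6}$$

*The derivative of $\mathcal F$ at $\Psi$ in the direction $\eta=d\Psi\,\zeta$ is*

$$\delta\mathcal K=Yt+Zs+\Gamma(\zeta),\qquad\delta\mathcal P=Es+d\theta(\zeta,E)-df(\zeta).\tag{7}$$

*If $\zeta=O(|z|^j)$ and $s=O(|z|^{j+1})$ with $j\ge3$, then $\mathcal F(\Psi+\eta)=\mathcal F(\Psi)+\delta\mathcal F+O(|z|^{2j-2})$.*

*Proof.* Pulled-back tensors vary by $\mathcal L_\zeta$. Thus $\delta\theta=ds+d\theta(\zeta,\cdot)$, which gives $\delta\mathcal P$ and $\delta a=2\delta\theta(Y)=t+2\beta(\zeta,Y)$. Also

$$\delta\mathcal K=Y\delta a+\delta\theta(Z)-(\partial_\zeta\beta)(Y,Y)-2\beta(\partial_Y\zeta,Y).$$

When $Y(2\beta(\zeta,Y))$ is expanded, the terms containing $\partial_Y\zeta$ cancel, and (7) remains.

For the last claim, note that $\delta\theta=O(|z|^j)$ and $\delta\beta=O(|z|^{j-1})$. The true increments of $\theta$, $\beta$ and $f$ differ from their variations by $O(|z|^{2j-1})$, $O(|z|^{2j-2})$ and $O(|z|^{2j})$, respectively. The function $\mathcal P$ is linear in $(\theta,f)$, and $\mathcal K$ is a sum of terms of the types $\theta\theta\theta$, $\theta\theta\,\partial\theta$ and $\theta\theta\beta$ with coefficients depending only on $z$. The estimate follows. ∎

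Equations (6) and (7) are of first order in $(s,t)$ and algebraic in $\zeta$. We call $\Psi$ *regular* if they can be solved at $z=0$ for $(\partial_1s,\partial_1t,\zeta)$. This means that the map

$$(s',t',v)\mapsto\big(\theta(v),\ \ 2Y^1s'+2\omega(v,Y),\ \ Y^1t'+Z^1s'+\Gamma(v),\ \ -df(v)\big)\tag{8}$$

from $P_1\oplus P_2\oplus\mathbb R^n$ to $P_1\oplus P_2\oplus P_3\oplus P_1$ is onto at $z=0$. Here $Y^1$ and $Z^1$ are first components. Regularity depends only on the 2-jet of $\Psi$ at $0$.

### 2.3 Criteria for Energy Assignment

#### 2.3.1 Case of at Least $N_r$ Actuators

Let $\omega^0$ and $\beta^0$ be the values of the original tensors at $q=0$. We call a system *non-degenerate* if it satisfies two conditions.

**(N1)** The $2r$ covectors $MX_i(0)$ and $d(X_iV)(0)$ are independent. Their common kernel is denoted by $W$.

**(N2)** There are a linear map $b:\mathbb R^r\to W$ and a homogeneous quadratic map $R:\mathbb R^r\to W$ such that

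$$W\to P_2/\lambda_1P_1\ \oplus\ P_3/\lambda_1P_2,\qquad v\mapsto\big(\omega^0(v,b(\lambda)),\ \beta^0(v,R(\lambda))\big)\tag{9}$$

is onto.

The source of (9) has dimension $m-r$ and its target has dimension $N_r-r$. So non-degeneracy requires $m\ge N_r$.

**Theorem 1.** *An analytic energy is assignable to a non-degenerate analytic system if and only if it is admissible. In that case $\Psi$ can be chosen analytic, and the closed loop is locally exponentially stable. If $m\ge N_r$, a generic system is non-degenerate. If $r=1$, a system is non-degenerate if and only if its linearization is controllable.*

The proof rests on two lemmas.

**Lemma 5.** *For a non-degenerate analytic system and an admissible analytic energy, there is a regular analytic diffeomorphism $\Psi$ with $\Psi(0)=0$ and $\mathcal F(\Psi)=O(|z|^3)$.*

*Proof.* By (N1), there are linear coordinates $q=(x,y,w)$ with $x,y\in\mathbb R^r$ in which $\theta(0)=\lambda\cdot dx$ and $df(0)=\lambda\cdot dy$. Then $W$ is the $w$-space. Rotate $z$ so that the vectors of Lemma 1 are the first $r$ basis vectors. We build $\Psi$ degree by degree.

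*Linear terms.* Let

$$Lz=\big(z',\ (\Omega z)',\ w_1(z)+\tau b(z')\big),$$

where the linear map $w_1$ completes $z'$ and $(\Omega z)'$ to a coordinate system. Then $L$ is invertible for all $\tau$. If $d\Psi(0)=L$, then $Y(0)=(\lambda,0)$ and $\mathcal P=O(|z|^2)$. Since $\tau^{-1}LY(0)\to b(\lambda)$ as $\tau\to\infty$, we can fix $\tau$ so that (9) remains onto with $LY(0)$ in place of $b(\lambda)$.

*Quadratic terms.* Call them $(x_2,y_2,w_2)$. The 1-jet of $\Psi^*\theta$ at $0$ does not involve $y_2$ or $w_2$. The value $\mathcal K(0)$ is $2\mathcal D^2(\lambda\cdot x_2)$ plus terms fixed by $L$, so by Lemma 2 we can choose $x_2$ to make $\mathcal K(0)=0$. The quadratic part of $\mathcal P$ is $-\lambda\cdot y_2$ plus terms fixed by $L$ and $x_2$. Choose $y_2$ so that $\mathcal P=O(|z|^3)$.

Take $w_2=\frac12\tau'R(z')$. In (8), only the last two terms of $\Gamma$ depend on $\tau'$. The second derivative $\Psi''$ enters them through

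$$2\beta^0(\Psi''(Y,v),LY)+2\beta^0(Lv,\Psi''(Y,Y))-2\beta^0(\Psi''(v,Y),LY)=2\beta^0(Lv,\Psi''(Y,Y)).$$

Hence $\Gamma(v)=2\tau'\beta^0(Lv,R(\lambda))$ plus terms independent of $\tau'$. Replace $t'$ by $\tau't'$ and divide the third component of (8) by $\tau'$. As $\tau'\to\infty$, the map tends to

$$\big(\theta(v),\ \ 2\lambda_1s'+2\omega^0(Lv,LY),\ \ \lambda_1t'+2\beta^0(Lv,R(\lambda)),\ \ -df(v)\big).$$

This map is onto by (N1) and the choice of $\tau$. So $\Psi$ is regular for large $\tau'$. The 2-jet is now fixed, and higher terms affect neither regularity nor the estimate $\mathcal P=O(|z|^3)$.

*Higher terms.* Adding a cubic term $x_3$ to $x$ changes $\mathcal K$ by $2\mathcal D^2(\lambda\cdot x_3)+O(|z|^2)$. By Lemma 2 we can arrange that $\mathcal K=O(|z|^2)$. By Lemma 2 again, the quadratic part of $\mathcal K$ equals $-\mathcal Dt_3$ for some $t_3\in H_3\otimes P_2$. We next solve

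$$2\mathcal Ds_4+2\omega^0(L\zeta_3,LY(0))=t_3$$

for $s_4\in H_4\otimes P_1$ and $\zeta_3\in H_3\otimes L^{-1}W$. The map $(s',v)\mapsto\lambda_1s'+\omega^0(v,LY(0))$ sends $P_1\oplus W$ onto $P_2$. So $\partial_1s_4$ and $\zeta_3$ can be determined recursively in increasing powers of $z_1$.

Since $\theta(0)$ annihilates $\zeta_3$, a suitable quartic term $\zeta_4$ gives $\theta(\zeta)=s_4+O(|z|^5)$ for $\zeta=\zeta_3+\zeta_4$. By Lemma 4 with $j=3$, adding $d\Psi\,\zeta$ to $\Psi$ changes $\mathcal K$ by $\mathcal Dt_3+O(|z|^3)$. Then $\mathcal K=O(|z|^3)$. ∎

**Lemma 6.** *Let the system and the energy be analytic. If $\Psi_0$ is a regular analytic diffeomorphism fixing $0$ with $\mathcal F(\Psi_0)=O(|z|^3)$, then $\mathcal F(\Psi)=0$ has an analytic solution with the same 2-jet at $0$.*

*Proof.* The operator $\mathcal F$ and the coefficients of (6) and (7) are holomorphic functions of $(z,j^2\Psi)$ near a small closed complex ball $\mathcal O$ centered at $(0,j_0^2\Psi_0)$. By regularity, we may assume that the coefficient matrix of $(\partial_1s,\partial_1t,\zeta)$ has a holomorphic right inverse there, real at real points. Put $\phi=(s,t)$. As long as the jets of $\Psi$ stay in $\mathcal O$, equations (6) and $\delta\mathcal F=e$ follow from a system

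$$(\partial_1\phi,\zeta)=\sum_{i\ge2}A_i\partial_i\phi+A_0\phi+A_1e,\tag{10}$$

whose coefficients are bounded independently of $\Psi$.

*The linear problem.* For $\rho\le1$ and $\kappa\ge1$ define

$$d(z)=\rho-\kappa|z_1|-\max_{i\ge2}|z_i|,\qquad D_\rho=\{z\in\mathbb C^n:d(z)>0\}.$$

Let $\|\cdot\|_\rho$ be the supremum norm on $D_\rho$, and let $\|\phi\|_*=\sup d|\phi|$. Cauchy's estimate gives $|\partial_i\phi|\le4\|\phi\|_*/d^2$ for $i\ge2$. The integral of $d^{-2}$ along the segment from $0$ to $z_1$ is at most $1/(\kappa d)$.

Integrate the first block of (10) with $\phi=0$ on $z_1=0$. For a large $\kappa$, fixed from now on, the resulting integral equation is a contraction with constant $1/2$ in $\|\cdot\|_*$. Its solution satisfies $\|\phi\|_*\le c\|e\|_\rho$, and so $|\zeta|\le c\|e\|_\rho/d^2$. Here $c$ denotes constants independent of $\Psi$ and $\rho$. For $\eta=d\Psi\,\zeta$, Cauchy's estimate gives

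$$\|j^2\eta\|_{\rho-\delta}\le c\,\delta^{-4}\|e\|_\rho.\tag{11}$$

If $e=O(|z|^j)$, then every Picard iterate starting from zero is $O(|z|^{j+1})$. Hence $\phi=O(|z|^{j+1})$ and $\zeta=O(|z|^j)$.

*The iteration.* A Newton step takes $e=-\mathcal F(\Psi)$ and replaces $\Psi$ by $\Psi+\eta$. By Lemma 4, it raises the order of vanishing of $\mathcal F$ from $j\ge3$ to $2j-2$, and it preserves the 2-jet at $0$. After three steps on germs we have $\mathcal F=O(|z|^{10})$.

Restart from this map, with $\rho_0=\rho$, $\delta_i=2^{-i-2}\rho$ and $\rho_{i+1}=\rho_i-\delta_i$. Let $\varepsilon_i$ be the norm on $D_{\rho_i}$ of the $i$th residual. By (11) and Taylor's formula, $\varepsilon_{i+1}\le c_1\delta_i^{-8}\varepsilon_i^2$. The numbers $\mu_i=2^8c_1\delta_i^{-8}\varepsilon_i$ therefore satisfy

$$\mu_{i+1}\le\mu_i^2,\qquad\mu_0=O(\rho^2).$$

The total change in $j^2\Psi$ is at most $c\sum\delta_i^4\mu_i$, which tends to zero with $\rho$. For small $\rho$, induction shows that the jets stay in $\mathcal O$, and the iterates converge on $D_{\rho/2}$ to a solution. Every step commutes with complex conjugation, so the solution is real. ∎

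*Proof of Theorem 1.* Lemmas 5 and 6 show that every admissible analytic energy is assignable. Conversely, $\mathcal P=0$ implies $df(0)=\Omega\theta(0)$ in the coordinates $z$. An eigenspace of $\Omega$ of dimension greater than $m$ would contain $\theta(0)$ for some $\lambda\ne0$, contradicting (N1).

Under (N1), the linearization is feedback equivalent to $\ddot x=-y$ with $\ddot y$ and $\ddot w$ as inputs. It is controllable, which gives exponential stability. If $r=1$, then (N2) is vacuous. If moreover (N1) fails, the function $x=\theta(0)q$ obeys an autonomous equation $\ddot x=-\mu x$ in the linearization, which is then uncontrollable.

It remains to prove genericity for $m\ge N_r$. Where (N1) holds, the Euclidean projection $\Pi$ onto $W$ is a rational function of the 2-jet of the system. Fix $\mathbb R^n$-valued maps $b_0,R_0$, and put $b=\Pi b_0$, $R=\Pi R_0$ and $v=\Pi v_0$. Then (9) becomes a matrix acting on $v_0$ whose entries are rational in the 2-jet. So one non-degenerate example suffices.

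List the $N_r-r$ monomials $p_j$ of degrees two and three in $\lambda_2,\dots,\lambda_r$, and let $\ell_j$ be a variable dividing $p_j$. Take $X_i=\partial/\partial x_i$, $V=x\cdot y$ and

$$M=dx^2+dy^2+dw^2+\sum_{j\le N_r-r}\ell_j(x)\,dw_j^2 .$$

Then (N1) holds and $\beta^0=-\omega^0=\sum\ell_j(\lambda)dw_j^2$. Let $(b_j,R_j)$ be $(p_j/\ell_j,0)$ if $\deg p_j=2$, and $(0,p_j/\ell_j)$ if $\deg p_j=3$. Then (9) sends $\partial/\partial w_j$ to $\pm p_j$, so it is onto. ∎

The proof gives the following design procedure.

- **P1.** Check (N1) and (N2), and choose an admissible analytic energy.
- **P2.** Compute the first terms of $\Psi$ as in Lemma 5.
- **P3.** Refine $\Psi$ by the iteration of Lemma 6.
- **P4.** Put $\widehat M=M(\Psi_*h)^{-1}M$ and $\widehat V=U\circ\Psi^{-1}$, and compute $C$ and $u$ as in [1].

#### 2.3.2 Case of Fewer than $N_r$ Actuators

When $m<N_r$, there are more equations than unknowns in (5). This alone does not rule out solutions, because the equations can become dependent along special ones, as Theorem 3 will show. We have to prove that every such degeneration imposes enough new equations.

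**Theorem 2.** *Let $m<N_r$ and fix an analytic energy $\mathcal E$. Then $\mathcal E$ is not assignable to a generic system, even with a smooth $\Psi$. Moreover, a generic system accepts the energy of no harmonic oscillator.*

*Proof.* Since $m\ge1$, we have $r\ge2$. Suppose that $\mathcal E$ is assignable, and let $g=(M,V,X_1,\dots,X_r)$ be the system pulled back to the coordinates $z$. By Lemma 3 it suffices to show that $g$ is overdetermined. For the second claim, the entries of $\Omega$ are treated as parameters.

Put $\Lambda=h^{-1}M$, so that $Y=\Lambda X$. Let $D=\operatorname{span}\{X_i\}$ and $K=D+\Lambda D$. Substituting $\widehat M=Mh^{-1}M$ in (4) gives

$$F(X)=0,\qquad\pi(X)=0,\tag{12}$$

where $\pi=dV-ME$ and $F$ is the cubic form

$$F(v)=2(\partial_{\Lambda v}M)(v,\Lambda v)-(\partial_vM)(\Lambda v,\Lambda v)-(\partial_{\Lambda v}h)(\Lambda v,\Lambda v).$$

We always give $M$ order one. The symbol of $F$ on $\dot M=\gamma$ is then

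$$F_\gamma(v)=2\xi(\Lambda v)\gamma(v,\Lambda v)-\xi(v)\gamma(\Lambda v,\Lambda v),$$

and $\gamma$ does not enter the symbol of $\pi(X)$. Define

$$T:\mathbb R^n\to P_2\oplus\mathbb R,\qquad Tv=\big(F'(X)v,\ \pi(v)\big),$$

where $F'$ is the derivative of the cubic form. On an open dense set, $k=\dim(D\cap\Lambda D)$ and the ranks of $\pi$ and $T$ are locally constant. We work near a point $z\ne0$ of this set.

We use a standard fact about minors. If a matrix $A$ has rank $j$, the differentials of its minors of size $j+1$ span the same space as the functionals $\dot A\mapsto\nu(\dot Av)$, where $Av=0$ and $\nu A=0$. Orthogonality below refers to $h$.

*Case 1: $k\ge1$.* Adjoin to (12) the first derivatives of the minors of size $2r-k+1$ of the matrix with columns $X_i,\Lambda X_i$. Give all unknowns order one. Let $l=n-2r+k$ be the codimension of $K$. On $\gamma$, the symbol of the new equations is equivalent to the restriction of $\gamma$ to $(D\cap\Lambda^{-1}D)\times K^\perp$. It has rank $kl$, and it vanishes if $\gamma(D^\perp,\cdot)=0$.

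Choose an orthonormal basis $v_i$ of $D$ with $M(v_i,v_j)=\mu_i\delta_{ij}$ and $\mu_1\ge\mu_i>0$, and take $\xi=hv_1$. If $\gamma(D^\perp,\cdot)=0$, then

$$F_\gamma\Big(\sum x_iv_i\Big)=x_1\sum_{i,j}(\mu_1\mu_i+\mu_1\mu_j-\mu_i\mu_j)\gamma_{ij}x_ix_j .$$

The coefficients in parentheses are positive, so these $\gamma$ add $r(r+1)/2$ to the rank. The variable $\dot V$ adds one more through $\pi(X)$. The rank therefore exceeds $n$ by at least

$$(k-1)l+k+1+\tfrac12r(r-3)\ge1 .$$

*Case 2: $k=0$ and $\pi\equiv0$.* Use $F(X)=0$ and the first derivatives of $\pi$, giving $V$ order two and the $X_i$ order zero. On $\gamma$, the symbol of the latter equations is $-\xi\otimes\gamma E$. It has rank $n$, because $E\ne0$.

Since $r\ge2$, we can fix $\lambda$ with $Y$ not parallel to $E$. Choose covectors with $\psi(E)=0\ne\psi(Y)$ and $\xi(Y)=0\ne\xi(X)$. For $\gamma=\psi\otimes\psi$ we have $\gamma E=0$ and $F_\gamma(X)\ne0$. The rank is at least $n+1$.

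In the remaining cases $k=0$ and $\pi\ne0$. Give $V$ order one and the $X_i$ order zero. Because $k=0$, the forms $\ell=\xi(Y)$ and $\ell'=\xi(X)$ can be any pair in $P_1$. Likewise, $\gamma(X,Y)$ and $\gamma(Y,Y)$ can be any pair in $P_2$. Varying $M$ and the $X_i$, we see that the image in $P_3\oplus P_1$ of the symbol of (12) contains

$$(\ell P_2+\ell'P_2)\oplus0\qquad\text{and}\qquad P_1\cdot\operatorname{im}T .$$

The second space projects onto $P_1$. If $\ell$ and $\ell'$ are independent, the first has dimension $\binom{r+2}3-\binom r3=r^2$. The symbol of (12) then has rank at least $r^2+r$.

*Case 3: $r=2$, or $\operatorname{im}T$ has codimension at most one.* If $r=2$, then $r^2=N_r$. Otherwise the space $P'=\{p:(p,0)\in\operatorname{im}T\}$ has codimension at most one in $P_2$. Choose $\ell$ with $P'+\ell P_1=P_2$, so that $P_1P'+\ell P_2=P_3$. In both situations the rank is $N_r+r>n$.

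*Case 4: $r\ge3$, and $\operatorname{im}T$ has codimension at least two.* Adjoin to (12) the minors of $T$ of size $\operatorname{rank}T+1$. Let $(\nu,\nu_0)\ne0$ annihilate $\operatorname{im}T$. Then $\nu\ne0$, because $\pi\ne0$. Choose $\ell,\mu\in P_1$ with $\nu(\ell\mu)=1$, choose $\ell'$ independent of $\ell$, and choose a covector $\psi$ with $\psi(X)=\mu$ and $\psi(Y)=0$.

For any covector $\chi$ vanishing on $K$, put $\gamma=\chi\otimes\psi+\psi\otimes\chi$. Then $\gamma(Y,\cdot)=0$, so

$$F_\gamma(X)=0,\qquad F_\gamma'(X)v=2\ell\mu\,\chi(\Lambda v).$$

Thus $\gamma$ lies in the kernel of the symbol of (12), while the minors detect the restriction of $\chi\circ\Lambda$ to $\ker T$. These restrictions span a space of dimension at least

$$\dim\ker T-2r\ge n-\tfrac12r(r+1)+1-2r .$$

Adding $r^2+r$, we find that the rank is at least $n+1+\frac12r(r-3)>n$.

Only finitely many relations have been used, so $g$ is overdetermined. ∎

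#### 2.3.3 Case of Non-Generic Systems

**Theorem 3.**

1. *If $m\ge r(r+1)/2$, there is an analytic system with constant $G$ and controllable linearization to which every admissible smooth energy is assignable.*
2. *If $m<r(r+1)/2$, then for each analytic system a generic energy is not assignable.*
3. *If $r\ge2$ and $M$ and $G$ are constant, then a generic energy is not assignable, however large $m$ is.*

*Proof.* 1. Use coordinates $x,y\in\mathbb R^r$ and $w\in\mathbb R^{m-r}$. Since $m-r\ge\binom r2$, we can label some components of $w$ as $w_{ij}$, $i<j\le r$. Let $S(w)$ be the symmetric matrix with unit diagonal and off-diagonal entries $w_{ij}$. Take

$$M=dx^TS(w)^{-1/2}dx+dy^2+dw^2,\qquad V=x\cdot y,\qquad X_i=\partial/\partial x_i .$$

Then $\theta=\lambda^TS^{-1/2}dx$, $\beta=0$ and $f=\lambda\cdot y$. In particular (N1) holds, so the linearization is controllable.

Given an admissible energy, take $e_i$ from Lemma 1. Take orthonormal vectors $n_{ij}$, $i<j$, orthogonal to all the vectors $e_k$ and $\Omega e_k$. Let $x_i(z)$ be the signed $h$-distance from a hypersurface through $0$ with normal $e_i$. Choose its second fundamental form so that the covariant Hessian of $x_i$ at $0$ is $\sum_{j>i}(e_jn_{ij}^T+n_{ij}e_j^T)$. This is possible because that matrix annihilates $e_i$. Define

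$$w_{ij}=h(\nabla x_i,\nabla x_j),\qquad y=S(w)^{-1/2}\,dx(E).$$

At $0$, the gradients of $x_i$, $y_i$ and $w_{ij}$ are $e_i$, $\Omega e_i$ and $n_{ij}$. So the remaining components of $w$ can be chosen to make $\Psi=(x,y,w)$ a diffeomorphism. The Gram matrix of the $\nabla x_i$ is $S$, so $a=|\lambda|^2$ and $\mathcal K=0$. The definition of $y$ gives $\mathcal P=0$.

2\. Suppose that an energy is assignable. Let $g=(h^{-1},U)$ in the coordinates $q$, with components taken in an analytic coframe containing the forms $MX_i$. Give the coefficients of $a$ and the function $U$ order one, and all other components order zero. The symbol of (5) sends $\dot a$ to $(\xi(Y)\dot a,0)$, which contributes rank $r(r+1)/2$.

The components of order zero can change $Y$ by $\mu(\lambda)v$, for any $\mu\in P_1$ and any $v$ in the common kernel of the $MX_i$. This changes $\mathcal P$ by $\mu\,dU(v)$. Since $D^2U(0)\succ0$, the form $dU$ is non-zero on that kernel at points arbitrarily close to $0$. At those points the rank is at least $r(r+1)/2+r>n$, and Lemma 3 applies.

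3\. Here $\beta=0$ and $\theta=\lambda\cdot dx$ for $r$ linear functions $x_i$. If an energy is assignable, complete the $x_i$ to a coordinate system by $m$ signed $h$-distance functions. In these coordinates, $h^{-1}$ satisfies $Ya=0$, and its last $m$ diagonal entries equal one. With the orders of part 2, this relation has rank at least $r(r+1)/2+m>n$. Apply Lemma 3. ∎

### 2.4 Prescribing the Potential Alone

If $r=1$ and only the potential is prescribed, neither analyticity nor a change of coordinates is needed. Here we set $\lambda=1$.

**Theorem 4.** *Consider a smooth system with $r=1$ and controllable linearization. Let $\widehat V(q)$ be a smooth function with a non-degenerate minimum at $0$ and Hessian $\widehat S$ there. A smooth $\widehat M\succ0$ satisfying (4) near $0$ exists if and only if $\theta(0)\big(\widehat S^{-1}df(0)\big)>0$.*

*Proof.* The equation $Y\widehat V=f$ forces $Y(0)=\widehat S^{-1}df(0)$, and $\theta(Y)=\widehat M(X,X)$ must be positive. This proves necessity.

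Conversely, in a frame starting with $X$, the equation $\widehat MX=MY$ fixes only the first row and column of $\widehat M$. They can be completed to a positive definite matrix whenever $\theta(Y)>0$. So it suffices to find $Y$.

The partial derivatives of $\widehat V$ are coordinates, so Hadamard's lemma gives a vector field $Y_0$ with $Y_0\widehat V=f$. By hypothesis $a_0=\theta(Y_0)>0$. By controllability, there is a vector field $X'$ with $\theta(X')=0$ and $X'f(0)\ne0$. Put $y=X'\widehat V$, so that $Y_0y(0)=X'f(0)\ne0$. For every function $\phi$, the field

$$Y=Y_0+\phi\,(yY_0-fX')$$

satisfies $Y\widehat V=f$ and $\theta(Y)=a_0(1+y\phi)$. The kinetic equation becomes

$$a_0\,Y(y\phi)=\beta(Y,Y)-(1+y\phi)Ya_0 .$$

In coordinates $(y,\bar q)$ centered at $0$, its characteristic equations have the form $d\bar q/dy=A(y,\bar q,\phi)$ and $d(y\phi)/dy=B(y,\bar q,\phi)$. The value $B(0,0,\phi)=\phi_0$ is independent of $\phi$, because $y$ and $f$ vanish at $0$.

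For parameters $(y,c)$, consider the following equations for continuous functions on $[0,1]$:

$$\bar q(t)=c+y\int_0^tA(ys,\bar q(s),\phi(s))\,ds,\qquad\phi(t)=\int_0^1B(yst,\bar q(st),\phi(st))\,ds .$$

At $(y,c)=0$ they have the solution $(0,\phi_0)$, and their linearization there is triangular with identity diagonal. The implicit function theorem gives a locally unique solution, smooth in $(y,c)$. By uniqueness, its value at $t$ equals the value at $1$ of the solution with parameters $(ty,c)$. Hence the values at $t=1$ solve the characteristic equations as functions of $y$. Since $(y,c)\mapsto(y,\bar q)$ is a local diffeomorphism, they define the required function $\phi$. ∎

### 2.5 Inverted Pendulum on a Cart

With the parameter values of [1] and the angle $q^1$ measured from the upright position,

$$M=\begin{bmatrix}1&\cos q^1\\ \cos q^1&2\end{bmatrix},\qquad V=10\cos q^1,\qquad G=\begin{bmatrix}0\\1\end{bmatrix}.$$

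The linearization is controllable. By Theorem 1, the system accepts every analytic energy with two distinct natural frequencies.

We work out the harmonic case. Take $X=\sec q^1\,\partial/\partial q^1$, $v=\tan q^1$ and $x=q^2+\operatorname{arsinh}v$. Then $\theta=dx$, $f=-10v$ and $\beta=2v(1+v^2)^{-3/2}dv^2$. Equations (5) become

$$v=-\tfrac1{10}(\Omega z)\cdot\nabla x,\qquad D^2x(\nabla x,\nabla x)=\frac{v\,(\nabla x\cdot\nabla v)^2}{(1+v^2)^{3/2}} .$$

After $v$ is eliminated, this is one equation for $x(z)$, whose left side is the infinity-Laplacian. Choose $\Omega=10\begin{bmatrix}1&1\\1&2\end{bmatrix}$, and impose $x=0$ and $\partial_1x=1$ on $z_1=0$. The Cauchy–Kovalevskaya theorem gives a convergent solution

$$x=z_1-\tfrac16z_1^3-\tfrac12z_1^2z_2+O(|z|^5),\qquad v=-z_1-z_2+z_1^3+\tfrac52z_1^2z_2+z_1z_2^2+O(|z|^5).$$

In the coordinates $z$, the closed loop obtained from P4 has exactly the form (2) and is locally exponentially stable.

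## 3. Conclusions and Future Work

We have shown that the number of reduced kinetic matching PDEs has an intrinsic meaning. It is the least number of actuators with which a generic analytic system can locally be given a prescribed admissible analytic energy, up to a change of coordinates. Specially built systems need only $r(r+1)/2$ actuators to accept all such energies, and no analytic system does so with fewer. The two numbers agree only for $r=1$, where linear controllability is enough.

Three questions remain open. We do not know whether Theorem 1 holds for smooth data, or whether Theorem 2 holds within the class of systems with constant $G$. It would also be useful to estimate the size of the region on which a given energy can be assigned.
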